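# How Many Conventions Survive Entropy Regularization? Sharp Bounds for One-Step Common-Reward Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy regularization has been proposed as a way to select one coordination convention in a multi-agent system. Xie et al. (2026) give a monotonicity condition under which the resulting heterogeneous quantal response equilibrium (HQRE) is unique, and leave open how to verify it at scale. We determine what can be guaranteed without that condition in one-step games with a common reward in $[0,1]$ and no private information. Suppose all temperatures are at least $\alpha$. Then the number of HQREs at a fixed pairwise total-variation distance is bounded independently of the numbers of agents and actions. As $\alpha\to0$, the best possible bound is
$$\exp\big((1+O(\alpha))\,\alpha\,e^{1/\alpha-1}\big).$$
It is attained by games with binary rewards and about $e^{1/\alpha-1}$ agents. The same quantity governs verification. At fixed accuracy, this many rollouts, times a polynomial in the numbers of agents and actions, suffice to approximate every HQRE and to distinguish robust uniqueness from well-separated multiplicity. No adaptive test achieves a smaller leading constant in the exponent. By contrast, estimating the coupling constant in the monotonicity condition can require $2^N/3$ rollouts for $N$ agents.

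## 1 Introduction

A team can usually coordinate in several self-consistent ways, and learning may settle on a poor one. The DICE framework of Xie et al. (2026) addresses this problem for teams of language models by giving every agent an entropy temperature. Its target, the HQRE, is unique when the smallest temperature exceeds a coupling constant $L_c$. That constant can grow linearly with the size of the team, and the authors identify its estimation from data as an open problem.

This leaves two questions. When monotonicity fails, does regularization still limit the number of conventions, or can a growing team keep producing new ones? And how many rollouts does it take to find out whether a second convention exists?

We show that, for one-step games with a common reward in $[0,1]$ and no private information, a single quantity answers both questions. For a temperature floor $\alpha$, put
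$$K=K(\alpha):=\alpha\,e^{1/\alpha-1}.$$
A team of any size has at most $\exp((1+O(\alpha))K)$ well-separated conventions, and some teams have that many. A second convention can be hidden from $\exp((1-O(\alpha))K)$ rollouts, and it cannot be hidden much better.

The main difficulty is the upper bound, since the policy space has unbounded dimension and the reward is an arbitrary bounded function. We construct a randomized procedure that lands near each HQRE with a probability that does not depend on the size of the game. Well-separated equilibria correspond to disjoint events, so there cannot be many of them.

Our contributions, for the class of games just described, are the following.

- **Bounded multiplicity.** For $\alpha\le1/4$, a set of HQREs at pairwise distance at least $\varepsilon$ has log-cardinality at most $(1+O(\alpha))K+O(\alpha^{-2}\log(1/\varepsilon))$ (Theorem 4).
- **Matching examples.** For small $\alpha$, the first term is attained with its leading constant, by equilibria that are local maxima of the regularized return (Theorem 5). The second term is attained up to a constant factor as $\varepsilon\to0$ (Proposition 6).
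- **The cost of verification.** At any fixed temperature, polynomially many rollouts suffice to list all HQREs approximately and to test robust uniqueness. The dependence on the temperature is doubly exponential, and we prove a matching lower bound (Theorem 13). The constant $L_c$ itself admits no general estimator with polynomial cost (Proposition 14).

**Paper organization.** Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the multiplicity bounds. Section 5 presents the sampler and the rollout bounds. Sections 6 and 7 discuss scope and conclude. All proofs are in the appendices.

## 2 Related Work

**Uniqueness of regularized equilibria.** Logit quantal response equilibria are due to McKelvey and Palfrey (1995). Sufficient conditions for uniqueness compare the temperature with the strength of interaction (Melo, 2022; Xie et al., 2026). Wang (2026) finds the sharp constant in a spectral condition of this type for affine logit systems. We study what happens when such conditions fail. To our knowledge, no bound on the number of separated logit equilibria that is uniform in both agents and actions was known in this regime.

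**Sampling from equilibria.** Lipton et al. (2003) approximate a Nash equilibrium by samples from it. Babichenko et al. (2014) show that a number of samples logarithmic in the numbers of players and actions suffices. The closest predecessor of our algorithm is Daskalakis et al. (2023). For smooth Nash equilibria they remove the dependence on the number of actions, and they find the required samples among uniform draws. Their bounds concern one equilibrium of a general-sum game and grow with the number of players. We borrow the plan of guessing samples. The common reward lets us recover all equilibria with a number of guesses independent of the number of players.

**Mean-field equations.** With equal temperatures, the HQREs of a common-reward game solve the naive mean-field equations of a Gibbs measure. Chatterjee and Dembo (2016), Eldan (2018), Eldan and Gross (2018) and Austin (2019) approximate partition functions and Gibbs measures through product measures when the gradient of the Hamiltonian has low complexity. We assume only boundedness, and we count all solutions, including those with negligible Gibbs weight.

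**Tools.** Our variance calculation uses the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981), applied to a variant of the product-form estimator (Kuntz et al., 2022). The principle that few agents can influence a common outcome appears in Al-Najjar and Smorodinsky (2000). Our multiplicative weights have the form used by Cesa-Bianchi et al. (2007). Relating cumulative prediction error to packing numbers is a standard information-theoretic method; see Yang and Barron (1999). The main example uses random coding with expurgation (Gallager, 1965), for a channel whose output is any symbol other than its input (cf. Elias, 1988).

## 3 Coordination Framework and the Number of Conventions

### 3.1 One-step model

We consider one-step episodes of the incomplete-information Markov game of Xie et al. (2026). This case models a fixed prompt shown to all agents, one control action per agent, and a shared score for the aggregated answer.

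**Standing assumptions.** These hold everywhere except in Proposition 2.

- **(A1)** There are $N$ agents with finite action sets $\mathcal A_i$. They act once, simultaneously, and have no private information.
- **(A2)** They share an expected reward $u:\prod_i\mathcal A_i\to[0,1]$.
- **(A3)** Agent $i$ has temperature $\alpha_i\ge\alpha$, where $0<\alpha\le1/4$.

Write $\beta=1/\alpha$, $\beta_i=1/\alpha_i$ and $S=\sum_i|\mathcal A_i|$. The letters $C$ and $c_0$ denote positive absolute constants, and $C$ may change between occurrences. We write $\alpha_0$ for a sufficiently small positive absolute constant. Logarithms are natural.

**Policies and equilibria.** We identify a profile $\pi=(\pi_1,\dots,\pi_N)$ with its product law. The uniform profile is $\nu$. Define
$$U(\pi)=\mathbb E_{z\sim\pi}u(z),\qquad Q_i^\pi(a)=\mathbb E_{z\sim\pi}u(a,z_{-i}),\qquad \mathcal B_i(\pi)(a)\propto e^{\beta_iQ_i^\pi(a)}.$$
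An *HQRE* is a fixed point of $\mathcal B=(\mathcal B_i)_i$. A *$\delta$-approximate HQRE* is a profile with $\mathrm{TV}(\pi,\mathcal B(\pi))\le\delta$. Distances are total-variation distances between joint laws, as in the policy metric of Xie et al.

**Coupling and mirror updates.** In this setting, their coupling constant $L_c$ is the least $L\ge0$ such that
$$\sum_i\langle Q_i^\pi-Q_i^\sigma,\pi_i-\sigma_i\rangle\le L\sum_i\|\pi_i-\sigma_i\|_1^2\qquad\text{for all profiles }\pi,\sigma. \tag{1}$$
Their explicit mirror update with step size $\eta\in(0,1]$ is
$$\pi_i^{k+1}\propto(\pi_i^k)^{1-\eta}\,\mathcal B_i(\pi^k)^{\eta}. \tag{2}$$

**Rollouts.** A rollout submits a joint action $z$ and returns an independent reward in $[0,1]$, whose law depends only on $z$ and has mean $u(z)$. Algorithms know the action sets and temperatures, and may choose $z$ adaptively.

### 3.2 Counting conventions

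**Definition 1 (Convention number).** Let $M_N(\alpha,\varepsilon)$ be the supremum, over $N$-agent games satisfying (A1)–(A3), of the size of a set of HQREs at pairwise distance at least $\varepsilon$. Put $M(\alpha,\varepsilon)=\sup_NM_N(\alpha,\varepsilon)$.

The finiteness of $M(\alpha,\varepsilon)$ depends on both the common reward and the single step.

**Proposition 2 (Unbounded multiplicity outside the model).** *Let $N\ge2$ and let all temperatures equal $\alpha\le1/4$.*

1. *With individual rewards in $[0,1]$, a one-step game can have $2^{\lfloor N/2\rfloor}$ HQREs at pairwise distance at least $0.9$.*
2. *With a common reward in $[0,1]$, two steps, publicly observed actions and discount $\gamma\ge1/2$, a game can have $N$ HQREs whose first-step laws are at pairwise distance at least $1/6$.*

The proof is in Appendix A.

> **Implication.** A bound independent of team size cannot hold for the full Markov-game model. Our lower bounds do apply to that model, since it contains the one-step games.

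## 4 Regularized Multiplicity Theory: Upper and Lower Bounds

**Table 1.** Main results of this section.

| Result | Guarantee | Condition |
|---|---|---|
| Lemma 3 | Every HQRE has $\mathrm{KL}(\pi\Vert\nu)\le(1+C\alpha)K$ | (A1)–(A3) |
| Theorem 4 | $\log M\le(1+C\alpha)K+C\beta^2\log(1/\varepsilon)$ | (A1)–(A3) |
| Theorem 5 | $\log M\ge(1-C\alpha)K$ | $\alpha\le\alpha_0$, $\varepsilon\le1-2\alpha$ |
| Proposition 6 | $\log M\ge c_0\beta^2\log(1/\varepsilon)$ | $\alpha$ and $\varepsilon$ small |

### 4.1 A bound independent of the game

The first step bounds the information that the whole team can carry at equilibrium.

**Lemma 3 (Equilibrium radius).** *Every HQRE $\pi$ with $U=U(\pi)>0$ satisfies*
$$\mathrm{KL}(\pi\|\nu)\le\frac{1-U}{U}\big(e^{\beta U}-1-\beta U\big)\le(1+C\alpha)K.$$
*If $U=0$, then $\pi=\nu$.*

The proof is in Appendix B.1. The middle expression peaks near $U=1-\alpha$, which explains the form of $K$.

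Lemma 3 does not by itself bound the number of equilibria. A KL ball of fixed radius contains arbitrarily many separated product measures as $N$ grows. The next theorem shows that only boundedly many of them can be equilibria of the same game.

**Theorem 4 (Bounded multiplicity).** *For $0<\alpha\le1/4$ and $0<\varepsilon<1$,*
$$\log M(\alpha,\varepsilon)\le(1+C\alpha)K+C\beta^2\log(1/\varepsilon).$$
*Moreover, $\log M_N(\alpha,\varepsilon)\le C\beta^2\big(N+\log(\beta/\varepsilon)\big)$.*

This follows from the sampler of Section 5. The proof is in Appendix C.3.

### 4.2 Matching examples

In our main example, a convention forbids one action to each agent. Set
$$m=\lceil\beta\rceil,\qquad N_\alpha=\lfloor mKe^{-2\alpha}\rfloor,\qquad \Lambda=\frac{(1-3\alpha)N}{m+1}.$$
Each agent has actions $\{0,\dots,m\}$. Say that $z$ *avoids* a word $x\in\{0,\dots,m\}^N$ if $z_i\ne x_i$ for every $i$. The *avoidance game* of a set $X$ of words has reward
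$$u_X(z)=\mathbf 1\{z\text{ avoids at least one }x\in X\}.$$

**Theorem 5 (Doubly exponential multiplicity).** *Let $\alpha\le\alpha_0$ and $\beta^2\le N\le N_\alpha$, and let all temperatures equal $\alpha$. There is a set $X$ with $|X|\ge\alpha^2e^\Lambda/16$ whose avoidance game has the following properties.*

1. *There are HQREs $(\pi^x)_{x\in X}$ at pairwise distance at least $1-2\alpha$. Each has return at least $1-\alpha$ and is a local maximum of $\Phi(\pi)=U(\pi)+\alpha\sum_i\mathcal H(\pi_i)$, where $\mathcal H$ is Shannon entropy.*
2. *There is another HQRE with return at most $\alpha^2$. Every iterate of (2) started from $\nu$ also has return at most $\alpha^2$.*

*For $N=N_\alpha$, we have $\log|X|\ge(1-C\alpha)K$.*

The proof is in Appendix B.2. In these games, $T$ mirror updates from the uniform profile incur per-agent regret at least $(1-2\alpha)T$ against every $\pi^x$.

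A different family accounts for the dependence on $\varepsilon$.

**Proposition 6 (Multiplicity at fine scales).** *For $\alpha\le1/(16e^2)$ and $\varepsilon\le1/(3e^2)$,*
$$\log M(\alpha,\varepsilon)\ge\Big\lfloor\frac{\beta^2}{256e^4}\Big\rfloor\log\Big\lfloor\frac1{e^2\varepsilon}\Big\rfloor.$$

The proof is in Appendix B.3.

**Corollary 7 (Sharp growth and saturation).**

1. *For each fixed $\varepsilon\in(0,1)$, $\log M(\alpha,\varepsilon)=(1+O(\alpha))\,\alpha e^{1/\alpha-1}$ as $\alpha\to0$.*
2. *For each fixed $\alpha\le\alpha_0$ and all sufficiently small $\varepsilon$, the ratio $\log M(\alpha,\varepsilon)/\log(1/\varepsilon)$ lies in $[c_0\alpha^{-2},C\alpha^{-2}]$.*
3. *For $\alpha\le\alpha_0$ and $N\ge\alpha^{-2}$,*
$$c_0\alpha\min\{N,e^{1/\alpha}\}\le\log M_N(\alpha,\tfrac12)\le C\alpha^{-2}\min\{N,e^{1/\alpha}\}.$$

The proof is in Appendix B.4.

> **Main result.** In one-step common-reward games without private information, the worst-case number of conventions grows exponentially with team size and then saturates. The ceiling is $\exp((1+O(\alpha))\alpha e^{1/\alpha-1})$, and about $e^{1/\alpha-1}$ agents suffice to reach it.

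## 5 Algorithms: Sampling, Listing and Testing

Suppose we could draw joint actions from an unknown HQRE $\pi$. We could then estimate its action values and predict $\pi$ with growing accuracy. Our sampler has no such access, so it draws from its own latest prediction. By the chain rule for KL divergence, the price of this substitution is the accumulated prediction error. We arrange for the first draw to cost about $K$ and for later draws to cost much less.

### 5.1 Estimating all action values at once

A *block of density $\theta\in(0,1]$ from a profile $\sigma$* is generated as follows.

1. Draw $Z\sim\sigma$.
2. Independently for each agent $j$, with probability $\theta$ draw a second action $Z'_j\sim\sigma_j$. Let $\hat\sigma_j$ be the empirical law of that agent's one or two draws.
3. Put $\bar Q_i=Q_i^{\hat\sigma}$. For each $i$ and $a\in\mathcal A_i$, let $\hat Q_i(a)$ be the average of $N$ rollouts at $(a,z_{-i})$, each with a fresh $z_{-i}\sim\hat\sigma_{-i}$.

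A block uses $NS$ rollouts. For $F:\mathcal A_i\to\mathbb R$, write $\mathrm{Var}_{\sigma_i}(F)$ for the variance of $F(a)$ under $a\sim\sigma_i$.

**Lemma 8 (Total variance of a block).** *Let $\sigma$ have full support. Then $\hat Q_i$ is independent of $Z_i$, and $\mathbb E\hat Q_i=\mathbb E\bar Q_i=Q_i^\sigma$. Moreover,*
$$\sum_i\mathbb E\,\mathrm{Var}_{\sigma_i}(\bar Q_i)\le\frac1{2\theta},\qquad\sum_i\mathbb E\,\mathrm{Var}_{\sigma_i}(\hat Q_i)\le\frac1\theta.$$

The proof is in Appendix C.1. Recombining the two draws damps high-order interactions, which is why the bounds do not grow with $N$.

### 5.2 A sampler that reaches every equilibrium

**Algorithm 1 (Convention sampler).** The input is an accuracy $\kappa\in(0,1]$.

1. Set $\sigma^0=\nu$ and $n_0=\lceil2\beta^3/\kappa\rceil$. Set $\theta_1=\alpha$ and $\theta_n=1$ for $n\ge2$.
2. For $n=1,\dots,n_0$, draw a block of density $\theta_n$ from $\sigma^{n-1}$. Record $Y_i^n(a)=\hat Q_i(a)-\hat Q_i(Z_i)$ and set
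$$\sigma_i^n(a)\propto\begin{cases}\prod_{\ell\le\min\{n,2\}}\big(1+(1-\alpha)Y_i^\ell(a)\big),&n<2\beta,\\[4pt]\prod_{\ell\le n}\big(1+\beta_iY_i^\ell(a)/n\big),&n\ge2\beta.\end{cases}$$
3. Output $\sigma^{n_0}$.

Since $|Y_i^\ell|\le1$, every $\sigma^n$ has full support. The first block is sparse because a full second draw would double the leading cost.

**Lemma 9 (Prediction error).** *Let $\pi$ be an HQRE. If every block in Algorithm 1 is instead drawn independently from $\pi$, then*
$$\mathbb E\,\mathrm{KL}(\pi\|\sigma^n)\le\begin{cases}C\alpha K,&n=1,\\ C\alpha^2K,&2\le n<2\beta,\\ 2\beta^2/n,&n\ge2\beta.\end{cases}$$
*For $0\le n<2\beta$, the expectation is also at most $C\beta(N+\log\beta)$.*

**Theorem 10 (Reaching every HQRE).** *For every HQRE $\pi$, Algorithm 1 outputs a profile $\sigma$ with $\mathrm{KL}(\pi\|\sigma)\le\kappa$ with probability at least $p_\kappa$, where*
$$\log\frac1{p_\kappa}=\min\Big\{(1+C\alpha)K+C\beta^2\log\frac1\kappa,\ \ C\beta^2\Big(N+\log\frac\beta\kappa\Big)\Big\}.$$

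The proofs are in Appendices C.2 and C.3.

### 5.3 The rollout cost of certifying uniqueness

To filter the sampler's outputs, we need profiles near an HQRE to be approximate HQREs, with no loss in $N$.

**Lemma 11 (Stability of the response).** *Let $\pi$ be an HQRE and let $\sigma$ be a profile with $\mathrm{KL}(\pi\|\sigma)\le\kappa\le\alpha^2/2$. Then $\mathrm{TV}(\sigma,\mathcal B(\sigma))\le4\beta\sqrt\kappa$.*

The proof is in Appendix C.4.

**Definition 12 (Uniqueness test).** Let $0<2\delta\le\varepsilon\le1/4$. An *$(\varepsilon,\delta)$-test* is an algorithm that, with probability at least $2/3$,

- accepts if any two $\delta$-approximate HQREs are within distance $\varepsilon$;
- rejects if two exact HQREs are at distance at least $2\varepsilon$.

The acceptance condition is what we call *robust uniqueness*. By compactness, every game with a unique HQRE satisfies it for sufficiently small $\delta$.

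**Theorem 13 (Rollout complexity).**

1. *Under (A1)–(A3), for each $\delta\in(0,1)$ there is an algorithm that uses at most*
$$NS\log(2S)\,\exp\big((1+C\alpha)K+C\beta^2\log(1/\delta)\big)$$
*rollouts and returns a list of profiles. With probability at least $9/10$, every listed profile is a $\delta$-approximate HQRE, and every HQRE is within $\delta/4$ of a listed profile. The same budget suffices for an $(\varepsilon,\delta)$-test.*
2. *Let $\alpha\le\alpha_0$. Every $(\varepsilon,\delta)$-test for games with $N_\alpha$ agents, $\lceil\beta\rceil+1$ actions each and temperature $\alpha$ needs at least $\exp((1-C\alpha)K)$ rollouts in the worst case. This holds even for noiseless binary rewards.*

The proof is in Appendix C.5. In part 2 we have $\log(NS)=O(\beta)$. For fixed $\delta$, the logarithms of the two bounds therefore agree up to a factor $1+O(\alpha)$.

Checking the sufficient condition $\min_i\alpha_i>L_c$ can be much more expensive.

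**Proposition 14 (The coupling constant is hard to estimate).** *For $N\ge2$ agents with two actions each, distinguishing $L_c=0$ from $L_c\ge(N-1)/4$ with success probability $2/3$ requires at least $2^N/3$ rollouts in the worst case.*

The proof, a standard hidden-point argument, is in Appendix C.6.

> **Algorithm summary.** Under (A1)–(A3) and at a fixed temperature, robust uniqueness can be tested with polynomially many rollouts, while $L_c$ cannot be estimated with that many. The doubly exponential dependence of the test on $1/\alpha$ is unavoidable.

## 6 Further Discussions

**How far can the uniqueness guarantee be extended?** Under (A1)–(A3), monotonicity can be dropped if uniqueness is weakened to bounded multiplicity. Corollary 7 gives the best bound of this form. Heterogeneous temperatures do not affect its leading term, since equal temperatures already attain it.

**What can rollout diagnostics certify?** Xie et al. (2026, Section 6.1.2) ask for scalable estimators of $L_c$. Proposition 14 shows that such estimators must assume some structure on the reward. Theorem 13 offers a route that avoids $L_c$, and its lower bound applies to every diagnostic computed from rollouts.

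**What remains open?** The extremal teams are very large, so our lower bounds concern worst-case guarantees and do not conflict with experiments on a few agents. For $N$ well below $e^{1/\alpha}$, Corollary 7 leaves a gap polynomial in $1/\alpha$ in the exponent. We have not treated one-step games with private information.

## 7 Conclusion

In one-step common-reward games without private information, a positive temperature bounds the number of distinguishable conventions, whatever the size of the team. The logarithm of the optimal bound is asymptotic to $\alpha e^{1/\alpha-1}$. The same exponent gives the worst-case rollout cost of ruling out a second, well-separated convention, up to factors polynomial in the numbers of agents and actions.

## Appendix A. Preliminaries and proofs for Section 3

We use the chain rule and data processing for KL divergence, Hoeffding's lemma and inequality, and the bounds
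$$\mathrm{TV}(p,q)^2\le\tfrac12\mathrm{KL}(p\|q),\qquad\sum_a\big(\sqrt{p(a)}-\sqrt{q(a)}\big)^2\le\mathrm{KL}(p\|q).$$
If $q\propto pe^F$, direct substitution gives
$$\mathrm{KL}(p\|q)=\log\mathbb E_pe^F-\mathbb E_pF. \tag{3}$$
For each fixed $j$, we have $\beta^je^{\beta/2}=O(\alpha^2K)$ uniformly over $\beta\ge4$. We use this to absorb lower-order terms.

**Proof of Proposition 2.** Consider two agents who choose from $\{\pm1\}$ and receive reward $1$ if they match. Giving both the mean action $s$ is an equilibrium exactly when $s=\tanh(\beta s/2)$. Since $\tanh(1.8)>0.9$, there are solutions $0$ and $\pm s_*$ with $s_*\ge0.9$. Their returns are $1/2$ and $(1+s_*^2)/2\ge0.9$, respectively.

For part 1, let $\lfloor N/2\rfloor$ disjoint pairs play this game, each for its own reward. Each pair may use either $s_*$ or $-s_*$. Two different choices give some agent marginals at distance $s_*$.

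For part 2, all agents first announce a public bit and receive no reward. Agents 1 and 2 then play the matching game for a common reward. Action values now include the discounted continuation return. Fix an agent $j$, and continue with $s_*$ if $j$ announced $1$ and with $0$ otherwise. The first-step logit gap of agent $j$ is at least $0.4\gamma\beta\ge0.8$, so $j$ announces $1$ with probability above $2/3$. All other agents are indifferent and announce uniform bits. The $N$ choices of $j$ give the required equilibria. ∎

## Appendix B. Proofs for Section 4

### B.1 Equilibrium radius (Proof of Lemma 3)

An HQRE has full support. If $U=0$, then $u\equiv0$ and $\pi=\nu$. In general, put $g_i=U-Q_i^\pi$. Then
$$\pi_i\propto e^{-\beta_ig_i},\qquad\mathbb E_{\pi_i}g_i=0,\qquad-1\le g_i\le U.$$
In $L^2(\pi)$, the function $g_i(z_i)$ is the projection of $U-u$ onto the mean-zero functions of $z_i$. These subspaces are mutually orthogonal, so
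$$\sum_i\mathbb E_{\pi_i}g_i^2\le\mathrm{Var}_\pi(u)\le U(1-U). \tag{4}$$

Assume $U>0$. The function $\psi(x)=(e^x-1-x)/x^2$, with $\psi(0)=1/2$, is positive and increasing. Hence $e^{\beta_ig_i}\le1+\beta_ig_i+\beta^2\psi(\beta U)g_i^2$. By (3) and (4),
$$\mathrm{KL}(\pi\|\nu)=\sum_i\log\mathbb E_{\pi_i}e^{\beta_ig_i}\le\beta^2\psi(\beta U)\,U(1-U).$$
This is the first inequality.

If $U\le1/2$, the right side is at most $\beta^2\psi(\beta/2)/2\le2e^{\beta/2}\le C\alpha K$. If $U=1-s$ with $s\le1/2$, use $1/(1-s)\le e^{2s}$ to bound it by
$$e^\beta se^{-(\beta-2)s}\le\frac{e^{\beta-1}}{\beta-2}\le(1+4\alpha)K.\qquad∎$$

### B.2 Avoidance games (Proof of Theorem 5)

Put $p=(1-3\alpha)/m\le1/2$, and let $d$ denote Hamming distance. Since $N\ge\beta^2$, for small $\alpha_0$ we have $\Lambda\ge\beta/2$ and $\alpha^2e^\Lambda\ge4$.

**Step 1: the code.** We find a set $X$ with $|X|\ge\alpha^2e^\Lambda/16$ such that
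$$|X|\le\tfrac14\alpha^2e^\Lambda,\qquad 2\sum_{y\in X\setminus\{x\}}(1-p)^{d(x,y)}\le\alpha^2\quad\text{for all }x\in X. \tag{5}$$
Draw $n=\lfloor\alpha^2e^\Lambda/4\rfloor$ independent uniform words. For any two of them,
$$\mathbb E(1-p)^{d(x,y)}=\Big(1-\frac{pm}{m+1}\Big)^N\le e^{-\Lambda}.$$
For a given draw $x$, the quantity $2\sum_y(1-p)^{d(x,y)}$, summed over the other draws, therefore has mean at most $\alpha^2/2$. By Markov's inequality, it is at most $\alpha^2$ with probability at least $1/2$. In some outcome, at least $n/2\ge\alpha^2e^\Lambda/16$ draws meet this bound. Keep those draws. They are distinct, because a duplicate would contribute $2>\alpha^2$.

The remaining steps apply to every set $X$ satisfying (5).

**Step 2: an invariant set for each word.** For $x\in X$, let $\mathcal C_x$ consist of the profiles such that, for all $i$ and all $a,b\ne x_i$,
$$\pi_i(x_i)\le e^{-(\beta-1-2\alpha)}\pi_i(a),\qquad\pi_i(b)\le e^{2\alpha}\pi_i(a). \tag{6}$$
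This is a product of nonempty compact sets, one for each agent. Let $\pi\in\mathcal C_x$. Some $a\ne x_i$ has $\pi_i(a)\le1/m$, so
$$\sum_i\pi_i(x_i)\le\frac Nm\,e^{-\beta+1+2\alpha}\le Ke^{1-\beta}=\alpha. \tag{7}$$
For $a\ne x_i$, it follows that $\pi_i(a)\ge e^{-2\alpha}(1-\alpha)/m\ge p$.

For $y\in X\setminus\{x\}$, the probability that $z_j\ne y_j$ for all $j\ne i$ is thus at most $(1-p)^{d(x,y)-1}\le2(1-p)^{d(x,y)}$. A union bound and (5) give
$$0\le Q_i^\pi(a)-\mathbf 1\{a\ne x_i\}\prod_{j\ne i}\big(1-\pi_j(x_j)\big)\le\alpha^2.$$
The product is at least $1-\alpha$ by (7). For $a,b\ne x_i$ we obtain
$$\beta\big(Q_i^\pi(a)-Q_i^\pi(x_i)\big)\ge\beta-1-\alpha,\qquad\beta\,|Q_i^\pi(a)-Q_i^\pi(b)|\le\alpha.$$
So $\mathcal B(\pi)$ has full support and satisfies (6) strictly.

**Step 3: equilibria and separation.** Let $\pi^x$ maximize $\Phi$ over $\mathcal C_x$. With the other agents fixed, the unique maximizer of $\Phi$ over agent $i$'s whole simplex is $\mathcal B_i(\pi^x)$. This choice is feasible by Step 2, so $\pi_i^x=\mathcal B_i(\pi^x)$. Thus $\pi^x$ is an HQRE. It satisfies (6) strictly, so it is also a local maximum of $\Phi$ among all profiles.

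By (7), the event that $z$ avoids $x$ has probability at least $1-\alpha$ under $\pi^x$. In particular, $U(\pi^x)\ge1-\alpha$. Under $\pi^y$ with $y\ne x$, the same event has probability at most $(1-p)^{d(x,y)}\le\alpha^2$. Hence $\mathrm{TV}(\pi^x,\pi^y)\ge1-2\alpha$.

**Step 4: the low-return equilibrium.** Let $\mathcal C_0$ consist of the profiles with $\pi_i(b)\le e^{2\alpha}\pi_i(a)$ for all $i,a,b$. In this set, every action has probability at least $(1-3\alpha)/(m+1)$. Therefore
$$0\le Q_i^\pi(a)\le|X|\Big(1-\frac{1-3\alpha}{m+1}\Big)^{N-1}\le2|X|e^{-\Lambda}\le\alpha^2.$$
So $U\le\alpha^2$ on $\mathcal C_0$, and $\mathcal B$ maps $\mathcal C_0$ into itself. As in Step 3, $\mathcal C_0$ contains an HQRE. The update (2) takes convex combinations of log-probability ratios, so it also preserves $\mathcal C_0$. Since $\nu\in\mathcal C_0$, part 2 follows.

Finally, for $N=N_\alpha$,
$$\Lambda\ge(1-3\alpha)e^{-2\alpha}\frac m{m+1}K-1\ge(1-6\alpha)K-1. \tag{8}$$
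Thus $\log|X|\ge\Lambda-\log(16\beta^2)\ge(1-C\alpha)K$. ∎

### B.3 Rotation games (Proof of Proposition 6)

Let $k=\lfloor\beta^2/(256e^4)\rfloor\ge1$ and $L=\lfloor1/(e^2\varepsilon)\rfloor\ge3$. Take $k$ pairs of agents at temperature $\alpha$. The actions are the $L$ equally spaced angles on the circle, starting at $0$.

When pair $\ell$ plays $(t_\ell,t'_\ell)$, draw an independent bit $\xi_\ell$ with mean $(1+\cos(t_\ell-t'_\ell))/2$. Define
$$u=\tau\,\Pr\Big(\sum_{\ell=1}^k\xi_\ell\ge b\Big),$$
where $\tau\in(0,1]$ and the integer $b$ are chosen below.

Let $\mu_s(t)\propto e^{s\cos t}$ and $r=\mathbb E_{\mu_1}\cos t$. By symmetry, $\mathbb E_{\mu_1}\sin t=0$. For $s\in[0,1]$ we have $\mu_s\ge e^{-2}\mu_0$, and $\mathrm{Var}_{\mu_0}(\cos t)=1/2$. Hence
$$r=\int_0^1\mathrm{Var}_{\mu_s}(\cos t)\,ds\ge\frac1{2e^2}.$$

Suppose all agents play $\mu_1$. The bits are then independent and identically distributed. By Chebyshev's inequality, the sum of $k-1$ of them lies within $\sqrt k$ of its mean with probability at least $3/4$. That range contains at most $3\sqrt k$ integers. Choose $b-1$ to be a mode of this sum, so that its probability $q$ is at least $1/(4\sqrt k)$.

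Every agent now has action values
$$Q(t)=\text{const}+\tfrac12\tau qr\cos t.$$
Since $\beta qr/2\ge\beta/(16e^2\sqrt k)\ge1$, we may choose $\tau\in(0,1]$ with $\beta\tau qr/2=1$. The response is then $\mu_1$, so the profile is an HQRE.

Rotating both members of a pair by the same allowed angle preserves $u$. This produces $L^k$ HQREs. For any two of them, some agent's mean of $(\cos t,\sin t)$ differs by at least $4r/L$ in Euclidean norm. Their total-variation distance is therefore at least $2r/L\ge1/(e^2L)\ge\varepsilon$. ∎

### B.4 Sharp growth (Proof of Corollary 7)

The three upper bounds follow from Theorem 4. For part 1, the lower bound is Theorem 5 with $N=N_\alpha$, once $1-2\alpha\ge\varepsilon$. For part 2, it is Proposition 6.

For part 3 with $\beta^2\le N\le N_\alpha$, Theorem 5 gives
$$\log M_N(\alpha,\tfrac12)\ge\Lambda-\log(16\beta^2)\ge\Lambda/2\ge c_0\alpha N.$$
For $N>N_\alpha$, add agents with one action each. This gives $\log M_N(\alpha,\frac12)\ge(1-C\alpha)K\ge c_0\alpha e^\beta$. ∎

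## Appendix C. Proofs for Section 5

### C.1 Block variance (Proof of Lemma 8)

The function $\hat Q_i$ depends only on the draws of agents other than $i$ and on fresh randomness. It is therefore independent of $Z_i$. The measures $\hat\sigma_j$ are independent with means $\sigma_j$, so multilinearity gives unbiasedness.

Choose an orthonormal basis $\varphi_{j,0}=1,\varphi_{j,1},\dots$ of each $L^2(\sigma_j)$. Expand
$$u(z)=\sum_{\mathbf k}u_{\mathbf k}\prod_j\varphi_{j,k_j}(z_j),$$
and let $|\mathbf k|$ be the number of nonzero entries of $\mathbf k$. Put $X_{j,r}=\mathbb E_{\hat\sigma_j}\varphi_{j,r}$ and $\lambda=1-\theta/2$. Then $X_{j,0}=1$, and for $r,s\ne0$,
$$\mathbb EX_{j,r}=0,\qquad\mathbb E[X_{j,r}X_{j,s}]=\lambda\,\mathbf 1\{r=s\}.$$
By Parseval's identity,
$$\mathrm{Var}_{\sigma_i}(\bar Q_i)=\sum_{r\ne0}\Big(\sum_{\mathbf k:\,k_i=r}u_{\mathbf k}\prod_{j\ne i}X_{j,k_j}\Big)^2.$$
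Independence across $j$ makes the cross terms vanish in expectation. Since $n\lambda^{n-1}\le\sum_{j<n}\lambda^j\le2/\theta$, we get
$$\sum_i\mathbb E\,\mathrm{Var}_{\sigma_i}(\bar Q_i)=\sum_{\mathbf k\ne0}|\mathbf k|\lambda^{|\mathbf k|-1}u_{\mathbf k}^2\le\frac2\theta\,\mathrm{Var}_\sigma(u)\le\frac1{2\theta}.$$

Given $\hat\sigma$, each error $\hat Q_i(a)-\bar Q_i(a)$ has mean zero and variance at most $1/(4N)$. Replacing $\bar Q$ by $\hat Q$ thus adds at most $1/4$ to the sum, and $1/(2\theta)+1/4\le1/\theta$. ∎

### C.2 Prediction error (Proof of Lemma 9)

Let $U$ and $g_i$ be as in Appendix B.1.

**Step 1: a general inequality.** Fix $k\ge1$ and numbers $0<c_i\le c<1$. Let
$$\sigma_i\propto f_i:=\prod_{\ell\le k}(1+c_iY_i^\ell).$$
Since $\sigma_i\propto\pi_ie^{\beta_ig_i}f_i$ and $\mathbb E_{\pi_i}g_i=0$, identity (3) gives
$$\mathrm{KL}(\pi_i\|\sigma_i)=\log\mathbb E_{\pi_i}\big[e^{\beta_ig_i}f_i\big]-\mathbb E_{\pi_i}\log f_i.$$
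By Lemma 8, $\mathbb EY_i^\ell(a)=-g_i(a)$. The blocks are independent, so $\mathbb Ef_i(a)=(1-c_ig_i(a))^k$. We bound the expectation of the first term by Jensen's inequality.

For the second term, draw $a\sim\pi_i$ independently of block $\ell$ and put $Y=Y_i^\ell(a)$. Given that block's estimate $\hat Q_i$, the actions $a$ and $Z_i$ are independent with law $\pi_i$. Thus $Y$ is symmetric and $\mathbb EY^2=2\,\mathbb E\,\mathrm{Var}_{\pi_i}(\hat Q_i)$. Convexity of $y\mapsto-\log(1-c^2y)$ on $[0,1]$ gives
$$-\mathbb E\log(1+c_iY)=-\tfrac12\mathbb E\log(1-c_i^2Y^2)\le\log\frac1{1-c^2}\cdot\mathbb E\,\mathrm{Var}_{\pi_i}(\hat Q_i).$$
Sum over $i$ and $\ell$, using Lemma 8 and $\sum_{\ell\le k}1/\theta_\ell=\beta+k-1$. With $h_i(g)=e^{\beta_ig}(1-c_ig)^k$, the result is
$$\mathbb E\,\mathrm{KL}(\pi\|\sigma)\le\sum_i\log\mathbb E_{\pi_i}h_i(g_i)+(\beta+k-1)\log\frac1{1-c^2}. \tag{9}$$

**Step 2: the case $n\ge2\beta$.** Here $k=n$, $c_i=\beta_i/n$ and $c=\beta/n\le1/2$. Since $0<1-c_ig\le e^{-c_ig}$ for $|g|\le1$, we have $h_i\le1$. So (9) is at most
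$$\frac{3n}2\cdot\frac43\cdot\frac{\beta^2}{n^2}=\frac{2\beta^2}n.$$

**Step 3: the case $1\le n<2\beta$.** Here $k=\min\{n,2\}$ and $c_i=c=1-\alpha$. The last term of (9) is at most $(\beta+1)\log\beta\le C\alpha^2K$.

Put $R_i(g)=h_i(g)-1-h_i'(0)g$. Since $g_i$ has mean zero, $\log\mathbb E_{\pi_i}h_i(g_i)\le\mathbb E_{\pi_i}R_i(g_i)$. We bound $R_i$ on two ranges.

- On $[-1,1/2]$, we have $|h_i''|\le(4\beta^2+8\beta+2)e^{\beta/2}\le8\beta^2e^{\beta/2}$. Hence $R_i(g)\le4\beta^2e^{\beta/2}g^2$.
- On $(1/2,U]$, the bound $h_i'(0)\ge-2$ gives $R_i(g)\le h_i(g)+1\le4(H+1)g^2$. Here $H$ is the supremum of $h_i(g)$ over all $i$ and this range, and $H=0$ if the range is empty.

For $g\in(1/2,U]$, put $y=\beta(1-g)\ge0$. Then $1-U\le\alpha y$ and $1-cg\le\alpha(1+y)$. Consequently,
$$(1-U)H\le\alpha^{k+1}e^\beta\sup_{y\ge0}y(1+y)^ke^{-y}\le C\alpha^kK.$$
Combining these bounds with (4),
$$\sum_i\mathbb E_{\pi_i}R_i(g_i)\le4\big(\beta^2e^{\beta/2}+H+1\big)(1-U)\le C\alpha^kK.$$
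This proves the first two cases of the lemma.

**Step 4: the bound in terms of $N$.** In Step 3 we also have $h_i\le4e^\beta$ on $[-1,1]$. So (9) is at most $N(\beta+\log4)+(\beta+1)\log\beta$. For $n=0$, we have $\mathrm{KL}(\pi\|\nu)=\sum_i\log\mathbb E_{\pi_i}e^{\beta_ig_i}\le N\beta$. ∎

### C.3 Change of measure (Proofs of Theorems 10 and 4)

Let $P$ be the law of the full transcript of Algorithm 1. Let $P^\pi$ be its law when all blocks are drawn from $\pi$.

Condition on the transcript before round $n$. The draw $Z$ contributes $\mathrm{KL}(\pi\|\sigma^{n-1})$ to the divergence between the two laws. The set of agents who draw twice has the same law in both processes, and their second draws contribute $\theta_n\mathrm{KL}(\pi\|\sigma^{n-1})$ on average. Given the draws, the rollouts have the same law in both processes. The chain rule gives
$$D:=\mathrm{KL}(P^\pi\|P)=\sum_{n=1}^{n_0}(1+\theta_n)\,\mathbb E_{P^\pi}\mathrm{KL}(\pi\|\sigma^{n-1}).$$
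By Lemmas 3 and 9,
$$D\le(1+\alpha)(1+C\alpha)K+2C\alpha K+4\beta\,C\alpha^2K+4\beta^2\log n_0.$$
Since $n_0\le3\beta^3/\kappa$, this is at most $(1+C\alpha)K+C\beta^2\log(1/\kappa)$. Using the last assertion of Lemma 9 for the early rounds instead gives $D\le C\beta^2(N+\log(\beta/\kappa))$.

Let $G$ be the event that $\mathrm{KL}(\pi\|\sigma^{n_0})\le\kappa$. Lemma 9 and Markov's inequality give
$$P^\pi(G)\ge1-\frac{2\beta^2}{n_0\kappa}\ge1-\alpha.$$
Data processing applied to the indicator of $G$ gives $D\ge P^\pi(G)\log(1/P(G))-\log2$. Therefore
$$\log\frac1{P(G)}\le\frac{D+\log2}{1-\alpha},$$
which proves Theorem 10.

For Theorem 4, take $\kappa=\varepsilon^2/4$. On $G$, the output is at distance less than $\varepsilon/2$ from $\pi$. For HQREs at pairwise distance at least $\varepsilon$, these events are disjoint. The law $P$ does not depend on $\pi$, so there are at most $1/p_\kappa$ such HQREs. ∎

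### C.4 Response stability (Proof of Lemma 11)

Both profiles have full support. Put $D_i=Q_i^\sigma-Q_i^\pi$. Then $|D_i|\le\mathrm{TV}(\pi,\sigma)\le\sqrt{\kappa/2}\le\alpha/2$, and $\mathcal B_i(\sigma)\propto\pi_ie^{\beta_iD_i}$. Identity (3) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathrm{KL}(\pi\|\mathcal B(\sigma))\le\beta^2\sum_i\mathrm{Var}_{\pi_i}(D_i). \tag{10}$$

Let $w_i(a)=\min\{\pi_i(a),\sigma_i(a)\}$, and define a seminorm on families $F=(F_i)$ by
$$\|F\|^2=\sum_i\min_{t\in\mathbb R}\sum_aw_i(a)\big(F_i(a)-t\big)^2.$$
This quantity is at most $\sum_i\mathrm{Var}_{\pi_i}(F_i)$ and at most $\sum_i\mathrm{Var}_{\sigma_i}(F_i)$.

Let $p$ and $q$ be the laws of $\omega=(Z,Z')$ in a block of density $1$ from $\pi$ and from $\sigma$, respectively. Then $\mathrm{KL}(p\|q)\le2\kappa$. By unbiasedness, $(D_i)_i=\sum_\omega(q-p)(\omega)\,\bar Q(\omega)$. The triangle inequality, Cauchy–Schwarz and Lemma 8 yield
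$$\|(D_i)_i\|^2\le\sum_\omega(\sqrt q-\sqrt p)^2\cdot2\big(\mathbb E_p\|\bar Q\|^2+\mathbb E_q\|\bar Q\|^2\big)\le4\kappa.$$

Let $t_i$ be the minimizing constant for $D_i$. It is a weighted mean of $D_i$, so $|D_i-t_i|\le1$. Split the actions according to whether $\pi_i(a)\le2\sigma_i(a)$:
$$\mathrm{Var}_{\pi_i}(D_i)\le2\sum_aw_i(a)\big(D_i(a)-t_i\big)^2+\sum_{a:\,\pi_i(a)>2\sigma_i(a)}\pi_i(a).$$
In the last sum, $\pi_i(a)\le12\big(\sqrt{\pi_i(a)}-\sqrt{\sigma_i(a)}\big)^2$. That sum is therefore at most $12\,\mathrm{KL}(\pi_i\|\sigma_i)$. Hence $\sum_i\mathrm{Var}_{\pi_i}(D_i)\le20\kappa$. By (10) and Pinsker's inequality,
$$\mathrm{TV}(\sigma,\mathcal B(\sigma))\le\sqrt{\kappa/2}+\beta\sqrt{10\kappa}\le4\beta\sqrt\kappa.\qquad∎$$

### C.5 Listing and testing (Proof of Theorem 13)

**Generating candidates.** Put $\kappa=(\delta/(16\beta))^2$ and $p=p_\kappa$. If $\mathrm{KL}(\pi\|\sigma)\le\kappa$ for an HQRE $\pi$, then $\mathrm{TV}(\pi,\sigma)<\delta/16$. By Lemma 11, such a $\sigma$ is a $\delta/4$-approximate HQRE.

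Let $E$ be a maximal set of HQREs at pairwise distance at least $\delta/8$. The disjointness argument of Appendix C.3 gives $|E|\le1/p$. Run Algorithm 1 independently $R=\lceil p^{-1}\log(20/p)\rceil$ times. Except with probability $|E|e^{-pR}\le1/20$, every $\pi\in E$ has an output $\sigma$ with $\mathrm{KL}(\pi\|\sigma)\le\kappa$. By maximality of $E$, every HQRE is then within $\delta/4$ of one of these outputs.

**Filtering.** For each output $\sigma$, estimate every $Q_i^\sigma(a)$ to accuracy $\zeta=\delta/(2\beta\sqrt N)$. By Hoeffding's inequality, $\lceil\log(40RS)/(2\zeta^2)\rceil$ rollouts per entry make all estimates accurate, except with probability $1/20$.

Let $\widetilde{\mathcal B}(\sigma)$ be the logit response to the estimates. By (3) and Hoeffding's lemma,
$$\mathrm{KL}\big(\mathcal B(\sigma)\|\widetilde{\mathcal B}(\sigma)\big)\le N\beta^2\zeta^2/2=\delta^2/8.$$
The two responses are thus within distance $\delta/4$. Keep $\sigma$ if $\mathrm{TV}(\sigma,\widetilde{\mathcal B}(\sigma))\le\delta/2$. Every $\delta/4$-approximate output is kept, and every kept output is $\delta$-approximate.

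**Cost and test.** The number of rollouts is at most
$$RNS\big(n_0+C\beta^2\delta^{-2}\log(40RS)\big).$$
Theorem 10 turns this into the stated bound. To obtain a test, accept exactly when the list has diameter at most $\varepsilon$. Under robust uniqueness, a correct list has this property. If two HQREs are at distance at least $2\varepsilon$, a correct list has diameter at least $2\varepsilon-\delta/2>\varepsilon$.

**Lower bound.** Let $N=N_\alpha$. In the game $u\equiv0$, every $\delta$-approximate HQRE is within $\delta$ of $\nu$. A test must accept this game.

Every singleton $X=\{x\}$ satisfies (5). By Steps 2–4 of Appendix B.2, its avoidance game has one HQRE with return at least $1-\alpha$ and another with return at most $\alpha^2$. Their distance is at least $1-2\alpha\ge2\varepsilon$. A test must reject this game.

Choose $x$ uniformly, and run the test on both games with the same internal randomness. The runs coincide unless a query made in the zero game avoids $x$. Those queries are independent of $x$, and each avoids it with probability $(m/(m+1))^N\le e^{-\Lambda}$. With a budget of $q$ rollouts, the acceptance probabilities therefore differ by at most $qe^{-\Lambda}$. They must differ by at least $1/3$, so $q\ge e^\Lambda/3$. Inequality (8) completes the proof. ∎

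### C.6 The coupling constant (Proof of Proposition 14)

The zero game has $L_c=0$. For $x\in\{0,1\}^N$, let $u(z)=\mathbf 1\{z=x\}$. In (1), take $\pi$ concentrated at $x$ and $\sigma_i(x_i)=1-t$ for every $i$. This gives
$$Nt\big(1-(1-t)^{N-1}\big)\le4Nt^2L_c.$$
Letting $t\downarrow0$ yields $L_c\ge(N-1)/4$.

For uniform $x$, a run with $q$ queries on the zero game hits $x$ with probability at most $q2^{-N}$. The coupling used in Appendix C.5 then forces $q\ge2^N/3$. ∎
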